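\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=2.4cm]{geometry}

\newcommand{\bs}{\boldsymbol}
\newcommand{\dd}{{\rm d}}
\newcommand{\T}{{\rm T}}
\newcommand{\N}{^{(N)}}
\newcommand{\step}[1]{\vspace{3mm}\noindent$\circ$ {\it #1.}}
\allowdisplaybreaks

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[A pathwise proof of the diffusion limit]{A pathwise proof of the diffusion limit for\\ queues on a dynamically evolving graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note is about networks of infinite-server queues whose links fail and recover according to an irreducible finite Markov chain. Let the arrival rates be multiplied by $N$ and the rates of the chain by $N^\alpha$. The diffusion limit of Mandjes, Starreveld and Bekker says that the centered and normalized queue lengths converge weakly to a process of Ornstein-Uhlenbeck type, provided that they converge at time~$0$. We give a short proof with the following features: (a)~the only central limit theorem it quotes is Donsker's theorem for the Poisson process, after which it argues along a fixed sample path, (b)~it handles all $\alpha>0$ at once, and yields the fluid limit on the way, (c)~it covers retrials, the number of lost clients, and Markov modulated arrival rates.

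\vspace{3mm}
\noindent{\sc Keywords.} Randomly evolving graphs $\circ$ infinite-server queues $\circ$ Markov modulation $\circ$ functional central limit theorem
\end{abstract}

\maketitle

\section{Introduction}
In a network of infinite-server queues on a {\it fixed} graph, clients move independently of each other. This independence disappears when links can fail, because an outage affects all clients who need the link. Explicit distributions are then rarely available, and one turns to scaling limits. The purpose of this note is to show that the diffusion limit for such a network, formulated by Mandjes, Starreveld and Bekker \cite{MSB}, has an elementary proof.

Informally, the result reads as follows. The state of the links is an irreducible finite Markov chain, the {\it background process}. The arrivals are sped up by a factor $N$ and the background process by a factor $N^\alpha$, with $\alpha>0$. Subtract from the queue length vector $N$ times its fluid limit, and divide by $N^\beta$, with $\beta=\max\{1/2,1-\alpha/2\}$. If the outcome converges weakly at time $0$ (as it does for an initially empty network), then it converges weakly as a process, and the limit solves a linear stochastic differential equation. The noise in this equation comes from the clients if $\alpha>1$, from the links if $\alpha<1$, and from both if $\alpha=1$.

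The obstacle in proving this is that the normalized process $y\N$ obeys a linear equation whose coefficient matrix $A\N(t)$ oscillates ever faster. Only the time integral of $A\N(t)-A$ tends to zero, $A$ being the averaged matrix. Our proof rests on two choices.
\begin{itemize}
\item[$\circ$] We build the background process, as well as the queues, from unit-rate Poisson processes, and make the normalized versions of these converge almost surely. All further estimates are deterministic.
\item[$\circ$] We leave the oscillating coefficient in the equation, and compare $y\N$ directly with its intended limit $y$, through
\[A\N y\N-Ay=A\N\big(y\N-y\big)+\big(A\N-A\big)y.\]
Gronwall's inequality absorbs the first term, since $A\N$ is bounded. In the second term the oscillation meets a single continuous function, so its integral vanishes by approximation with step functions.
\end{itemize}

We next compare this with earlier work. The limit theorem is Proposition 3 of \cite{MSB}, supplemented by Remarks 5 and 6 and Section 5.2 there. That paper outlines a derivation modeled on the single-node analysis of \cite{BKM} (see also \cite{AND}), and refers for a complete proof to Jansen, Mandjes, De Turck and Wittevrongel \cite{JMTW}. The proof in \cite{JMTW} has three parts: a fluid limit, the asymptotic equivalence of $y\N$ with an auxiliary process having coefficient $A$, and a limit theorem for the input of that process. It uses the martingale central limit theorem, and results of Jansen \cite{JAN} on integrals of $N$-dependent processes against the occupation measure of the chain. These in turn require total variation estimates and a convergence theorem for stochastic integrals. The auxiliary process and these tools are all absent from the argument below. The authors of \cite{JMTW} do remark that a more refined continuous map could replace their detour, and our last step can be read as carrying out that suggestion.

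Spreij and Storm \cite{SS} also retain the oscillating coefficient, in a one-dimensional model; they use an integrating factor and then the martingale central limit theorem. Kang, Kurtz and Popovic \cite{KKP} treat far more general multiscale chains, combining Poisson equations, the martingale central limit theorem and compactness of occupation measures. For modulated many-server queues we refer to \cite{ADPZ}.

The devices we use are classical, and our contribution is to show that together they suffice. Time-changed Poisson processes and Gronwall's inequality form Kurtz's method for unmodulated population processes \cite[Ch.~11]{EK}. Deducing the fluid limit from a bound on the diffusion scale is a pattern found in \cite{PTW}. The use of the deviation matrix is the usual Poisson-equation argument \cite{BH}, and our matrix algebra is that of \cite[Section 2]{JAN}. The splitting displayed above is familiar from the averaging principle for ordinary differential equations \cite{KH}, \cite[Ch.~7]{FW}.

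Section 2 introduces the model and the scaling. The proof consists of Section 3, which derives two exact identities, and Section 4, which passes to the limit in them. Section 5 deals with variants of the model, Section 6 makes the noise explicit for independent blocks of links, and Section 7 concludes.

\section{Model description}
We first recall the network of \cite{MSB}, and then define the scaled processes and the quantities that appear in the limit.

There are $n$ nodes, and clients enter node $j$ according to a Poisson process of rate $\lambda_j$. Each client at node $i$ leaves the network at rate $\mu_{i0}$, and attempts to move to node $j\neq i$ at rate $\mu_{ij}$. The attempt succeeds if the link is up. If it is down, the client is lost with probability $f_{ij}\in[0,1]$ and stays at $i$ otherwise. The links are grouped in $K$ independent blocks; block $m$ comes up at rate $q_0^{(m)}>0$ and goes down at rate $q_1^{(m)}>0$. The joint state of the blocks is thus an irreducible Markov chain on $\bar K=2^K$ states, with generator $Q=(q_{k\ell})$. Let ${\mathbb I}(i,j,k)$ indicate that link $(i,j)$ is up in state $k$. In that state a client at node $i$ moves to node $j$, or disappears, at the respective rates
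\begin{equation}\label{rates}
\mu_{ijk}=\mu_{ij}\,{\mathbb I}(i,j,k),\qquad
\mu_{i0k}=\mu_{i0}+\sum_{j=1,j\neq i}^n\mu_{ij}f_{ij}\big(1-{\mathbb I}(i,j,k)\big).
\end{equation}
This special form plays no role in the proof. {\it From now on $Q$ is any irreducible generator on $\{1,\dots,\bar K\}$, and the $\lambda_j$ and $\mu_{ijk}$ are any non-negative numbers.}

Vectors are columns, ${\bs e}_1,\dots,{\bs e}_n$ are the unit vectors of ${\mathbb R}^n$, and ${\bs e}_0:={\bs 0}$. Let ${\bs\pi}$ be the stationary distribution of $Q$, let $\Pi:={\rm diag}\{{\bs\pi}\}$, and put
\[D:=\int_0^\infty\big({\rm e}^{Qt}-{\bs 1}{\bs\pi}^\T\big)\dd t,\qquad \Sigma:=\Pi D+D^\T\Pi.\]
The integrand decays exponentially, and the {\it deviation matrix} $D$ satisfies
\begin{equation}\label{dev}
QD=\int_0^\infty Q{\rm e}^{Qt}\dd t={\bs 1}{\bs\pi}^\T-I,\qquad {\bs\pi}^\T D={\bs 0}^\T.
\end{equation}
The drift matrix in state $k$ and its average are given by
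\[A_k{\bs x}:=\sum_{i=1}^n\sum_{j=0,j\neq i}^n({\bs e}_j-{\bs e}_i)\,\mu_{ijk}\,x_i,\qquad A:=\sum_{k}\pi_kA_k.\]
For a given ${\bs\varrho}(0)\in[0,\infty)^n$, the centering function solves
\[{\bs\varrho}'(t)={\bs\lambda}+A{\bs\varrho}(t).\]
It is smooth, and it is non-negative because the off-diagonal entries of $A$ are. Let $H(t)$ be the $n\times\bar K$ matrix with columns $A_k{\bs\varrho}(t)$. (In \cite{MSB}, $A$ and $H$ are called ${\mathscr M}$ and ${\mathscr M}^\circ$.)

Fix $\alpha>0$ and let $\beta:=\max\{1/2,1-\alpha/2\}$, so that $\beta<1$. In the $N$-th system the arrival rates are $N\lambda_j$ and the background process $X\N$ has generator $N^\alpha Q$. With ${\bs M}\N(t)$ the vector of queue lengths, the process of interest is
\[\tilde{\bs M}\N(t):=N^{-\beta}\big({\bs M}\N(t)-N{\bs\varrho}(t)\big).\]
It is convenient to view arrivals as moves out of a node $0$, by setting $\mu_{0jk}:=\lambda_j$, $M_0\N\equiv N$ and $\varrho_0\equiv1$. Sums over $i\neq j$ run over the ordered pairs in $\{0,\dots,n\}$, and $\bar\mu_{ij}:=\sum_k\pi_k\mu_{ijk}$.

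\section{Prelimit identities}
In this section $N$ is fixed. We express the fluctuations of the background process and of the queues in terms of centered Poisson processes.

\step{Construction from Poisson processes}
A Markov chain ${\bs Y}$ on ${\mathbb Z}^d$ with finitely many jump vectors ${\bs\zeta}_r$, occurring at rates $\gamma_r({\bs Y})$, can be realized up to explosion as the unique solution of ${\bs Y}(t)={\bs Y}(0)+\sum_r{\bs\zeta}_rP_r(\int_0^t\gamma_r({\bs Y}(s))\dd s)$. Here the $P_r$ are unit-rate Poisson processes, independent of each other and of ${\bs Y}(0)$; see \cite[Thm.~6.4.1]{EK}. Let ${\bs u}_k$ be the unit vectors of ${\mathbb R}^{\bar K}$, and let ${\bs Z}\N(t):={\bs u}_k$ when $X\N(t)=k$. For the chain $({\bs Z}\N,{\bs M}\N)$ the representation becomes
\begin{align}
{\bs Z}\N(t)&={\bs Z}\N(0)+\sum_{k\neq\ell}({\bs u}_\ell-{\bs u}_k)\,R\N_{k\ell}\big(N^\alpha\sigma\N_{k\ell}(t)\big),\label{Z}\\
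{\bs M}\N(t)&={\bs M}\N(0)+\sum_{i\neq j}({\bs e}_j-{\bs e}_i)\,P\N_{ij}\big(N\tau\N_{ij}(t)\big),\label{M}
\end{align}
with Poisson processes $R\N_{k\ell}$ and $P\N_{ij}$, and with the {\it clocks}
\[\sigma\N_{k\ell}(t):=q_{k\ell}\int_0^tZ\N_k(s)\,\dd s,\qquad
\tau\N_{ij}(t):=\sum_k\mu_{ijk}\int_0^tZ\N_k(s)\,\frac{M\N_i(s)}{N}\,\dd s.\]
There is no explosion, as only arrivals increase the population:
\begin{equation}\label{pop}
\sum_{j=1}^nM_j\N(t)\leqslant\sum_{j=1}^n\Big(M_j\N(0)+P\N_{0j}(N\lambda_jt)\Big).
\end{equation}
We define the normalized Poisson processes by
\begin{equation}\label{cent}
R\N_{k\ell}(N^\alpha v)=N^\alpha v+N^{\alpha/2}\tilde R\N_{k\ell}(v),\qquad
P\N_{ij}(Nv)=Nv+N^{1/2}\tilde P\N_{ij}(v).
\end{equation}

\step{Identity for the background process}
Put ${\bs G}\N(t):=N^{\alpha/2}\int_0^t({\bs Z}\N(s)-{\bs\pi})\,\dd s$. When (\ref{cent}) is inserted in (\ref{Z}), the linear terms add up to $N^\alpha\int_0^tQ^\T{\bs Z}\N(s)\,\dd s$. By (\ref{dev}) we have $D^\T Q^\T{\bs Z}\N={\bs\pi}-{\bs Z}\N$. Multiplication by $N^{-\alpha/2}D^\T$ therefore gives
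\begin{equation}\label{G}
{\bs G}\N(t)=D^\T\sum_{k\neq\ell}({\bs u}_\ell-{\bs u}_k)\,\tilde R\N_{k\ell}\big(\sigma\N_{k\ell}(t)\big)-N^{-\alpha/2}D^\T\big({\bs Z}\N(t)-{\bs Z}\N(0)\big).
\end{equation}

\step{Identity for the queues}
Put $A\N(t):=\sum_kZ_k\N(t)A_k$. When (\ref{cent}) is inserted in (\ref{M}), the linear terms add up to the integral of $N{\bs\lambda}+A\N{\bs M}\N$. Moreover,
\[N{\bs\lambda}+A\N{\bs M}\N-N{\bs\varrho}'=A\N\big({\bs M}\N-N{\bs\varrho}\big)+NH\big({\bs Z}\N-{\bs\pi}\big).\]
Subtracting $N{\bs\varrho}(t)$ from (\ref{M}) and dividing by $N^\beta$, we obtain the decomposition from which \cite{JMTW,MSB} also start:
\begin{equation}\label{main}
\tilde{\bs M}\N(t)={\bs U}\N(t)+\int_0^tA\N(s)\,\tilde{\bs M}\N(s)\,\dd s,
\end{equation}
where the {\it input} is
\begin{equation}\label{U}
{\bs U}\N(t):=\tilde{\bs M}\N(0)+a_N\sum_{i\neq j}({\bs e}_j-{\bs e}_i)\,\tilde P\N_{ij}\big(\tau\N_{ij}(t)\big)+b_N\int_0^tH(s)\,\dd{\bs G}\N(s).
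\end{equation}
The constants are $a_N:=N^{1/2-\beta}$ and $b_N:=N^{1-\alpha/2-\beta}$, which tend to $1_{\{\alpha\geqslant1\}}$ and $1_{\{\alpha\leqslant1\}}$, respectively.

\section{Scaling limit: a pathwise argument}
We now let $N\to\infty$, assuming only that $\tilde{\bs M}\N(0)$ converges weakly to a random vector $\tilde{\bs M}(0)$. The steps below complete the proof of Proposition \ref{FCLT}, which is stated after them.

\step{Fixing a sample path}
Donsker's theorem says that for a unit-rate Poisson process $P$, the process $c^{-1/2}(P(cv)-cv)$, $v\geqslant0$, converges weakly to standard Brownian motion as $c\to\infty$. Skorokhod's theorem says that a weakly convergent sequence in a Polish space can be realized so as to converge almost surely. (See \cite{BIL} for both.) We may thus assume that, almost surely and uniformly on compact sets,
\begin{equation}\label{as}
\tilde{\bs M}\N(0)\to\tilde{\bs M}(0),\qquad \tilde R\N_{k\ell}\to V_{k\ell},\qquad \tilde P\N_{ij}\to W_{ij},
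\end{equation}
where the $V_{k\ell}$ and $W_{ij}$ are standard Brownian motions, independent of each other and of $\tilde{\bs M}(0)$. To obtain the $N$-th system with its correct law, recover the Poisson processes from (\ref{cent}), draw $X\N(0)$ from its conditional law given ${\bs M}\N(0)$ using independent randomness, and solve (\ref{Z})--(\ref{M}).

Fix an outcome for which (\ref{as}) holds, and fix $T>0$. Below, `$\to$' means uniform convergence on $[0,T]$, and `bounded' means bounded uniformly in $N$ and $t\in[0,T]$. Since the limits in (\ref{as}) are uniformly continuous on compact sets, we have the following rule.
\begin{quote}
{\it A normalized Poisson process read at a bounded clock is bounded. If the clock converges, then the composition converges to the Brownian motion read at the limiting clock.}
\end{quote}

\step{The background process}
The clocks $\sigma\N_{k\ell}$ are at most $q_{k\ell}T$, so ${\bs G}\N$ is bounded by (\ref{G}). Hence $\int_0^t({\bs Z}\N(s)-{\bs\pi})\,\dd s=N^{-\alpha/2}{\bs G}\N(t)\to{\bs 0}$. It follows that
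\begin{equation}\label{avg}
\int_0^t\big(Z_k\N(s)-\pi_k\big)\,g(s)\,\dd s\to0\qquad\text{for every continuous $g$.}
\end{equation}
Indeed, this holds for step functions by linearity, and it carries over to their uniform limits because $|Z_k\N-\pi_k|\leqslant1$. As the outcome is fixed, $g$ is allowed to depend on it.

In particular $\sigma\N_{k\ell}(t)\to\pi_kq_{k\ell}t$. Returning to (\ref{G}), we find
\[{\bs G}\N(t)\to\bar{\bs B}(t):=D^\T\sum_{k\neq\ell}({\bs u}_\ell-{\bs u}_k)\,V_{k\ell}(\pi_kq_{k\ell}t).\]
Integration by parts then gives
\begin{equation}\label{parts}
\int_0^tH\,\dd{\bs G}\N=H(t){\bs G}\N(t)-\int_0^tH'{\bs G}\N\dd s\;\to\;H(t)\bar{\bs B}(t)-\int_0^tH'\bar{\bs B}\,\dd s=\int_0^tH\,\dd\bar{\bs B}.
\end{equation}

\step{The input}
Let $\|\cdot\|$ be the supremum norm on $[0,T]$, and $c$ the largest operator norm of the $A_k$. For bounded measurable ${\bs y}$ and ${\bs w}$, Gronwall's inequality shows that
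\begin{equation}\label{gron}
{\bs y}(t)={\bs w}(t)+\int_0^tA\N(s)\,{\bs y}(s)\,\dd s\ \text{ on $[0,T]$}\qquad\text{implies}\qquad\|{\bs y}\|\leqslant{\rm e}^{cT}\|{\bs w}\|.
\end{equation}
By (\ref{pop}) and (\ref{as}), ${\bs M}\N/N$ is bounded, and so are the clocks $\tau\N_{ij}$. In view of (\ref{U}) and (\ref{parts}), the input ${\bs U}\N$ is bounded. By (\ref{main}) and (\ref{gron}) the same is true of $\tilde{\bs M}\N$. Since $\beta<1$, this gives the fluid limit
\[{\bs M}\N/N={\bs\varrho}+N^{\beta-1}\tilde{\bs M}\N\to{\bs\varrho}.\]
We can therefore replace $M_i\N/N$ by $\varrho_i$ in the clocks, with a vanishing error. Then (\ref{avg}) with $g=\varrho_i$ shows that $\tau\N_{ij}(t)\to\tau_{ij}(t):=\bar\mu_{ij}\int_0^t\varrho_i(s)\,\dd s$. Returning to (\ref{U}), we find
\[{\bs U}\N(t)\to{\bs U}(t):=\tilde{\bs M}(0)+1_{\{\alpha\geqslant1\}}\sum_{i\neq j}({\bs e}_j-{\bs e}_i)\,W_{ij}\big(\tau_{ij}(t)\big)+1_{\{\alpha\leqslant1\}}\int_0^tH\,\dd\bar{\bs B}.\]

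\step{Comparison with the limit}
Let $\tilde{\bs M}(t):={\bs U}(t)+\int_0^tA{\rm e}^{A(t-s)}{\bs U}(s)\,\dd s$. This is the unique continuous solution of
\begin{equation}\label{lim}
\tilde{\bs M}(t)={\bs U}(t)+\int_0^tA\tilde{\bs M}(s)\,\dd s.
\end{equation}
Subtract (\ref{lim}) from (\ref{main}). The difference ${\bs y}=\tilde{\bs M}\N-\tilde{\bs M}$ solves the equation in (\ref{gron}), with ${\bs w}$ equal to
\[{\bs w}\N(t):={\bs U}\N(t)-{\bs U}(t)+\sum_k\int_0^t\big(Z_k\N(s)-\pi_k\big)\,A_k\tilde{\bs M}(s)\,\dd s.\]
The function $A_k\tilde{\bs M}$ is continuous and does not depend on $N$, so (\ref{avg}) gives ${\bs w}\N\to{\bs 0}$. Hence
\[\|\tilde{\bs M}\N-\tilde{\bs M}\|\leqslant{\rm e}^{cT}\|{\bs w}\N\|\to0.\]
This holds almost surely for every $T$, so $\tilde{\bs M}\N$ converges weakly to $\tilde{\bs M}$.

\step{The law of the limit}
It remains to put the noise in its usual form. We have
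\[\sum_{k\neq\ell}\pi_kq_{k\ell}({\bs u}_\ell-{\bs u}_k)({\bs u}_\ell-{\bs u}_k)^\T=-\Pi Q-Q^\T\Pi,\]
as the two sides have the same off-diagonal entries and zero row sums. By (\ref{dev}), $-D^\T\Pi QD=D^\T\Pi$. The Brownian motion $\bar{\bs B}$ therefore has covariance matrix $-D^\T(\Pi Q+Q^\T\Pi)D=\Sigma$. Next, the clock $\tau_{ij}$ is deterministic, so $W_{ij}(\tau_{ij}(\cdot))$ has the law of $\int_0^\cdot(\bar\mu_{ij}\varrho_i(s))^{1/2}\dd B_{ij}(s)$ for a standard Brownian motion $B_{ij}$: both are centered Gaussian with covariance $\tau_{ij}(s\wedge t)$. The terms of ${\bs U}$ are independent and $\tilde{\bs M}$ is a continuous function of ${\bs U}$, so this substitution preserves the law of $\tilde{\bs M}$. We have proved the following result.

\begin{proposition}\label{FCLT}
Let $Q$ be an irreducible generator on a finite set, let the rates $\lambda_j$ and $\mu_{ijk}$ be non-negative, and let $\alpha>0$. Suppose that $\tilde{\bs M}\N(0)$ converges weakly to $\tilde{\bs M}(0)$; the initial states $X\N(0)$ are arbitrary. Then $\tilde{\bs M}\N(\cdot)$ converges weakly, in $D([0,\infty);{\mathbb R}^n)$ with the Skorokhod $J_1$ topology, to the solution of
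\begin{equation}\label{SDE}
\dd\tilde{\bs M}(t)=A\tilde{\bs M}(t)\,\dd t+1_{\{\alpha\geqslant1\}}\sum_{i\neq j}({\bs e}_j-{\bs e}_i)\sqrt{\bar\mu_{ij}\varrho_i(t)}\,\dd B_{ij}(t)+1_{\{\alpha\leqslant1\}}H(t)\,\dd\bar{\bs B}(t).
\end{equation}
Here the $B_{ij}$ are standard Brownian motions and $\bar{\bs B}$ is a zero-mean Brownian motion with covariance matrix $\Sigma$, all independent of each other and of $\tilde{\bs M}(0)$.
\end{proposition}

\begin{remark}
Since $\bar\mu_{0i}\varrho_0=\lambda_i$, for $\alpha=1$ the $i$-th coordinate of (\ref{SDE}) is
\begin{align*}
\dd\tilde M_i={}&\sum_{j=1,j\neq i}^n\bar\mu_{ji}\tilde M_j\,\dd t-\sum_{j=0,j\neq i}^n\bar\mu_{ij}\tilde M_i\,\dd t+\sqrt{\lambda_i}\,\dd B_{0i}\\
&+\sum_{j=1,j\neq i}^n\sqrt{\bar\mu_{ji}\varrho_j}\,\dd B_{ji}-\sum_{j=0,j\neq i}^n\sqrt{\bar\mu_{ij}\varrho_i}\,\dd B_{ij}+(H\,\dd\bar{\bs B})_i,
\end{align*}
which is \cite[Prop.~3]{MSB}. The cases $\alpha>1$ and $\alpha<1$ are those of \cite[Remark 5]{MSB}. The retrials of \cite[Section 5.2]{MSB} are included through (\ref{rates}).\hfill$\Diamond$
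\end{remark}

\section{Extensions}
The first subsection applies Proposition \ref{FCLT} to an enlarged network. The second shows that the proof also gives the more general theorem of \cite{JMTW}.

\subsection{Lost clients and phase-type distributions}
Let $L\N(t)$ be the number of clients lost in $[0,t]$. Add an initially empty node $n+1$, without external arrivals or service, and send the lost clients there. That is, replace the second formula of (\ref{rates}) by
\[\mu_{i0k}=\mu_{i0},\qquad\mu_{i,n+1,k}=\sum_{j=1,j\neq i}^n\mu_{ij}f_{ij}\big(1-{\mathbb I}(i,j,k)\big).\]
Then $M\N_{n+1}=L\N$. Proposition \ref{FCLT} requires neither stability nor irreducible routing, so it gives the joint limit of queue lengths and losses announced in \cite[Remark 6]{MSB}.

Phase-type up- and down-times only change the finite irreducible generator $Q$. For phase-type service times one takes the pairs (node, phase) as nodes, ignoring moves from a pair to itself. The proposition applies in both cases.

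\subsection{Modulated arrivals and $N$-dependent rates}
Let the arrival rates $\mu_{0jk}$ depend on $k$ as well. Let the $N$-th system have rates $\mu\N_{ijk}\geqslant0$ in place of $\mu_{ijk}$, where
\[N^{1-\beta}\big(\mu\N_{ijk}-\mu_{ijk}\big)\to\hat\mu_{ijk}\in{\mathbb R}\]
for all $k$ and all $i\neq j$ in $\{0,\dots,n\}$. Use the $\mu\N_{ijk}$ in the clocks, but define $A_k$ and ${\bs\varrho}$ from the limiting rates, with $\lambda_j:=\bar\mu_{0j}$. Let the $k$-th column of $H(t)$ be $A_k{\bs\varrho}(t)+\sum_j\mu_{0jk}{\bs e}_j$. Then (\ref{pop}) holds with $\sup_{N,k}\mu\N_{0jk}$ in place of $\lambda_j$, and (\ref{main}) holds with the term
\[\sum_{i\neq j}({\bs e}_j-{\bs e}_i)\sum_kN^{1-\beta}\big(\mu\N_{ijk}-\mu_{ijk}\big)\int_0^tZ_k\N(s)\,\frac{M_i\N(s)}{N}\,\dd s\]
added to the input. These integrals are the ones that make up the clocks. As in Section 4, they are bounded, which gives the fluid limit, and they then converge to $\pi_k\int_0^t\varrho_i(s)\,\dd s$. The rest of the proof is unchanged. Proposition \ref{FCLT} thus remains true, with the additional drift
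\[\sum_{i\neq j}({\bs e}_j-{\bs e}_i)\sum_k\pi_k\,\hat\mu_{ijk}\,\varrho_i(t)\,\dd t\]
in (\ref{SDE}). This is the limit theorem for the queue lengths in \cite[Thm.~4.6]{JMTW}.

\section{Example: independent blocks}
We return to the $K$ independent blocks and the rates (\ref{rates}), for which the last term of (\ref{SDE}) can be written without matrices of dimension $2^K$.

Let ${\bs h}_m$ be the vector whose $k$-th entry $h_m(k)$ indicates that block $m$ is up in state $k$. Then $A_k=C_0+\sum_{m=1}^Kh_m(k)C_m$, where $C_0$ is the drift matrix when all links are down, and
\[C_m{\bs x}:=\sum_{(i,j)}\mu_{ij}x_i\big({\bs e}_j-(1-f_{ij}){\bs e}_i\big),\]
the sum being over the ordered pairs whose link is in block $m$. Since ${\bs 1}^\T\Sigma{\bs 1}=0$, we have ${\bs 1}^\T\bar{\bs B}=0$, and so $H\,\dd\bar{\bs B}=\sum_{m=1}^KC_m{\bs\varrho}\,\dd({\bs h}_m^\T\bar{\bs B})$.

Put $q^{(m)}:=q_0^{(m)}+q_1^{(m)}$ and $p_m:=q_0^{(m)}/q^{(m)}$. Block $m$ is a two-state chain, so that ${\rm e}^{Qt}{\bs h}_m-p_m{\bs 1}={\rm e}^{-q^{(m)}t}({\bs h}_m-p_m{\bs 1})$ and $D{\bs h}_m=({\bs h}_m-p_m{\bs 1})/q^{(m)}$. The blocks are independent under ${\bs\pi}$. Hence ${\bs h}_m^\T\Sigma{\bs h}_{m'}$ is zero for $m\neq m'$, and equals $2p_m(1-p_m)/q^{(m)}$ for $m=m'$. With independent standard Brownian motions $B^\circ_1,\dots,B^\circ_K$, we obtain
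\[H(t)\,\dd\bar{\bs B}(t)=\sum_{m=1}^K\left(\frac{2q_0^{(m)}q_1^{(m)}}{(q^{(m)})^3}\right)^{1/2}C_m{\bs\varrho}(t)\,\dd B^\circ_m(t).\]
For the two-node tandem of \cite[Section 6.3]{MSB} there is a single term, with $C_1{\bs\varrho}=\mu_{12}\varrho_1\,(f_{12}-1,\,1)^\T$.

\section{Concluding remarks}
The proof applies one argument twice, first to the links and then to the queues: bounded clocks give bounded fluctuations, bounded fluctuations make the clocks converge, and converging clocks make the noise converge. A final use of Gronwall's inequality turns convergence of the input into convergence of the queue lengths. Like the result of \cite{MSB}, the conclusion concerns bounded time intervals. We have not addressed convergence of the stationary distributions, or rates of convergence.

\end{document}
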